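# The price of the active-set radius in sequential piecewise affine algorithms for nonconvex nonsmooth multicomposite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SRPA of Jin, Wang and Chen finds an $\epsilon$-approximate d-stationary point of a penalized multicomposite problem from the affine pieces lying within distance $\delta$ of each iterate. Its known iteration bound grows like $\delta^{-4}\epsilon^{-2}$. We first reduce this to $\mathcal O(1+\Delta\epsilon^{-2}+T)$ for fixed smoothness constants, where $\Delta$ bounds the initial gap and $T=\Delta/(\epsilon\delta)$. For small $\epsilon$ and $\delta\le\epsilon$, we then show that order $T$ is necessary, in high dimension, for every randomized algorithm that sees the piecewise affine term only through these pieces. If the slopes of the objective are bounded by $G\ge10$, the optimal number of queries lies between $cTe^{-C\mu}$ and $CTe^{-c\mu^{1/3}}$, where $\mu=(\epsilon/G)^2\ln T$. Hence the order $T$ is optimal exactly when $\mu$ stays bounded. Finally, for $\epsilon\le1/(6\sqrt{M+2})$, we give an $M$-step ReLU recurrence with fixed weights on which SRPA solves at least $2^{M-4}$ convex subproblems for every $\delta$.

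## 1 Introduction

Consider the penalized problem

$$
\min_{z\in\mathbb R^{\bar N}}\ \Theta(z):=F(z)+\sum_{\ell=1}^L\beta_\ell\|u_\ell-\psi_{\ell-1}(\theta,u_1,\dots,u_{\ell-1})\|_1, \tag{P1}
$$

where $z=(\theta,u_1,\dots,u_L)$, $F(z)=g(u)+\lambda\|\theta\|^2$, $g\ge0$ and $\lambda,\beta_\ell>0$. The loss $g$ is smooth, meaning that its gradient is locally Lipschitz. Each component of each layer $\psi_{\ell-1}$ is either smooth or continuous piecewise affine (PA). All these functions are twice directionally differentiable. Collecting the PA terms gives

$$
\Theta(z)=F(z)+H(z)+\sum_{j=1}^J|c_j(z)|,
$$

where each $c_j$ is smooth and $H(z)=a_i^\top z+b_i$ on each of finitely many polyhedra $P_i$ covering $\mathbb R^{\bar N}$.

Jin, Wang and Chen [8] introduced the sequential regularized piecewise affine algorithm (SRPA) for (P1), with the training of recurrent networks as the application. Following the active-set idea of [14], SRPA uses only the pieces within distance $\delta$ of the current point. Theorem 3.4 of [8] bounds its number of iterations by a quantity of order $\Delta^3\delta^{-4}\epsilon^{-2}$ as $\delta\downarrow0$. On that basis, [8] recommends choosing $\delta$ to balance the number of iterations against their cost. Its experiments use $\delta=10^{-15}$. We ask what the true dependence on $\delta$ is, whether the same information could be used more efficiently, and whether a good balance always exists.

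For convex $H$, no radius is needed and $\mathcal O(\epsilon^{-2})$ evaluations suffice [5]. This order is optimal for gradient methods on smooth problems [3]. For nonconvex Lipschitz functions, Kornowski and Shamir [11] show that infinitesimally local information gives no dimension-free guarantee of approaching an approximately stationary point. Their construction hides a channel behind a neighborhood whose size depends on the algorithm and its number of steps, and their theorem does not cover a prescribed radius. For convex minimization, the optimal dependence on the radius of a ball oracle is $\delta^{-2/3}$, up to logarithms [4].

The closest recent result is Kornowski's lower bound of $\Omega(\Delta G^2\delta^{-1}\epsilon^{-3})$ gradient queries for $(\delta,\epsilon)$-Goldstein stationarity [10]. It concerns zero-respecting algorithms and assumes, in our notation, $T=\mathcal O(G^2/\epsilon^2)$. Thus $\delta$ cannot tend to zero while $\epsilon$, $\Delta$ and $G$ stay fixed. Its oracle and target differ from ours, so neither theorem contains the other. The restriction does indicate the main difficulty: a sum of $T$ terms of slope $\epsilon$ in orthogonal directions has Lipschitz constant $\epsilon\sqrt T$. Our construction replaces $\epsilon\sqrt T$ by $\mathcal O(\epsilon\sqrt{\log T})$, and we show that this order cannot be reduced.

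### 1.1 Contribution

First, we bound the number of SRPA iterations by $\mathcal O(1+\Delta\epsilon^{-2}+T)$, with constants depending on the smoothness of $F,c$ and on the parameters $\rho_1,\eta_1,\eta_2$ of SRPA (Theorem 2.1).

Second, we determine when the order $T$ can be improved by an algorithm that accesses $H$ only through its $\delta$-active pieces.

- **Lower bound.** Let $\epsilon\le1/2$, $T\ge1024$ and $G\ge\max\{10,3000\epsilon\}$. In high dimension, every such randomized algorithm needs $(T/1024)^{1-(3000\epsilon/G)^2}$ queries to come even within distance $\Delta/(256\epsilon)$ of a point whose descent slope is at most $\epsilon$ (Theorem 3.1). With no bound on $G$, it needs $T/2048$ queries.
- **Threshold.** For $\delta\le\epsilon\le G$, a deterministic extrapolation scheme needs only $o(T)$ queries when $(\epsilon/G)^2\ln T\to\infty$ (Theorem 4.1). Together, the two theorems place the threshold at $G\asymp\epsilon\sqrt{\ln T}$ (Corollary 4.2).

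Finally, we give an explicit recurrence with one trainable parameter on which no choice of $\delta$ makes the total work of SRPA subexponential (Theorem 5.1).

### 1.2 Organization

Section 2 proves the improved bound for SRPA. Section 3 constructs the hard instances, and Section 4 analyzes extrapolation. Section 5 treats the recurrent example.

### 1.3 Notation and preliminaries

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z;r)$ for a closed ball, and $\Theta^*=\min\Theta$. Absolute values, positive parts and inequalities between vectors are taken componentwise. The map $\Pi_t$ keeps the first $t$ coordinates and sets the others to zero. A point is *feasible* if all penalty terms vanish there, and $z^0$ is the feasible point with $\theta=0$. Put

$$
\mathcal D^\epsilon:=\{y\mid\Theta'(y;d)\ge-\epsilon\|d\|\ \ \forall d\},\qquad
\mathcal A^\delta(z):=\{i\mid P_i\cap\mathbb B(z;\delta)\ne\emptyset\}.
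$$

**Definition 1.1** ([8]). A point $z$ is *$\epsilon$-approximate d-stationary* if $\mathbb B(z;\epsilon)$ contains some $y\in\mathcal D^\epsilon$.

**Remark 1.1.** The second-order notion in [8] adds the requirement that the second directional derivative at $y$ be at least $-\epsilon$ along unit directions with $\Theta'(y;d)=-\epsilon$. A point of $\mathcal D^{\epsilon/2}$ has no such direction. Our lower bounds therefore apply to that notion unchanged, and our upper bounds apply after halving $\epsilon$.

SRPA takes $z^1$, $\rho_1>0$, $\eta_1\in(0,1)$ and $\eta_2>1$ as input. Its trial step $s^k$ minimizes

$$
\Phi_k(s):=F(z^k)+\nabla F(z^k)^\top s+H(z^k+s)+\sum_j|c_j(z^k)+\nabla c_j(z^k)^\top s|+\frac{\rho_k}2\|s\|^2
$$

subject to $z^k+s\in\bigcup_{i\in\mathcal A^\delta(z^k)}P_i$. This takes one convex subproblem per piece. The algorithm stops if $\Phi_k(s^k)=\Phi_k(0)$. Otherwise the iteration is *successful* if

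$$
\Theta(z^k)-\Theta(z^k+s^k)\ge\tfrac12\eta_1\rho_k\|s^k\|^2. \tag{1.1}
$$

The next pair $(z^{k+1},\rho_{k+1})$ is $(z^k+s^k,\rho_k)$ after a success and $(z^k,\eta_2\rho_k)$ after a failure.

**Definition 1.2.** An *instance* consists of a problem (P1), its pieces and a starting point $z^1$. A *$\delta$-local algorithm* knows $F$, $c$ and $z^1$. It queries points $z^1,z^2,\dots$, and the answer at $z^k$ is the set
$$\{(P_i,a_i,b_i)\mid i\in\mathcal A^\delta(z^k)\}.$$
It may use randomness and unlimited computation, and its queries after $z^1$ may lie anywhere.

An answer determines $\Theta$ on all of $\mathbb B(z^k;\delta)$. SRPA is $\delta$-local and makes one query per iteration.

**Definition 1.3.** The class $\mathcal C(\Delta,G)$ consists of the instances, in any dimension, with $\Theta(z^1)-\Theta^*\le\Delta$ and
$$|\Theta'(z;d)|\le G\|d\|\quad\text{for all $d$ and all $z$ with }\Theta(z)\le\Theta(z^1).$$
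Let $\mathcal N(\epsilon,\delta,\Delta,G)$ be the least $k$ such that some $\delta$-local algorithm, on every instance of this class, has an $\epsilon$-approximate d-stationary point among its first $k$ queries with probability at least $1/2$.

Throughout, $T:=\Delta/(\epsilon\delta)$.

## 2 An improved complexity bound for SRPA

We start with a form of Ekeland's principle [6].

**Lemma 2.1.** *If $\mathbb B(z;r)\cap\mathcal D^\epsilon=\emptyset$, then some $y\in\mathbb B(z;r)$ satisfies $\Theta(y)\le\Theta(z)-\epsilon r$.*

*Proof.* Let $y$ minimize $\Theta(\cdot)+\epsilon\|\cdot-z\|$ over the ball. An interior minimizer would belong to $\mathcal D^\epsilon$. Hence $\|y-z\|=r$, and comparison with $z$ gives the claim. ∎

Let $K_F$ bound $\|\nabla F\|$ on $\{\Theta\le\Theta(z^1)\}$, and put $r_0:=2K_F/\rho_1+\sqrt{2\Theta(z^1)/\rho_1}$. Let $\bar K_F,\bar K_c$ be Lipschitz constants of $\nabla F,\nabla c$ on the $r_0$-neighborhood of this level set, and put $K:=\bar K_F+\sqrt J\bar K_c$. Taylor's formula gives

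$$
\Big|\Theta(z^k+s)-\Phi_k(s)+\frac{\rho_k}2\|s\|^2\Big|\le\frac K2\|s\|^2\qquad\text{for }\|s\|\le r_0. \tag{2.1}
$$

By [8, Lemmas 3.3 and 3.4, Corollary 3.1], we have $\|s^k\|\le r_0$ and $\rho_1\le\rho_k\le\rho$, and at most $\kappa$ iterations are unsuccessful, where

$$
\rho:=\eta_2\max\Big\{\rho_1,\frac{\eta_2K}{1-\eta_1}\Big\},\qquad
\kappa:=\Big[\Big\lceil\log_{\eta_2}\frac K{\rho_1(1-\eta_1)}\Big\rceil\Big]_++1 .
$$

**Theorem 2.1.** *Let $\epsilon,\delta>0$ and $\Theta(z^1)-\Theta^*\le\Delta$. SRPA can stop only at an $\epsilon$-approximate d-stationary point. The number of iterations at which $z^k$ is not such a point is at most*

$$
\kappa+2\Big(1+\frac K{\eta_1\rho_1}\Big)\Delta\,\max\Big\{\frac{\max\{1,\rho+K\}}{\epsilon^2},\ \frac1{\epsilon\delta}\Big\}.
$$

*Proof.* Suppose $\mathbb B(z^k;\epsilon)\cap\mathcal D^\epsilon=\emptyset$, and put $r:=\min\{\delta,\epsilon,\epsilon/(\rho+K)\}$. Lemma 2.1 with radius $\epsilon$ and $\Theta\ge0$ give $\epsilon^2\le\Theta(z^1)$. Thus $r^2\le\epsilon^2/\rho_1\le r_0^2$.

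Take $y$ from Lemma 2.1 with radius $r$. Since $r\le\delta$, it lies in a $\delta$-active piece. By (2.1),

$$
\Phi_k(s^k)\le\Phi_k(y-z^k)\le\Theta(z^k)-\epsilon r+\frac{\rho+K}2r^2\le\Phi_k(0)-\frac{\epsilon r}2 .
$$

In particular, SRPA does not stop. If the iteration is successful, (2.1) and (1.1) give

$$
\frac{\epsilon r}2\le\Theta(z^k)-\Theta(z^{k+1})+\frac K2\|s^k\|^2\le\Big(1+\frac K{\eta_1\rho_1}\Big)\big(\Theta(z^k)-\Theta(z^{k+1})\big).
$$

Sum over these iterations and add the unsuccessful ones. ∎

Thus a radius $\delta\asymp\epsilon$ already gives the order $\epsilon^{-2}$. For $\delta\le\epsilon$, the bound is $\mathcal O(1+T)$.

## 3 A lower bound for all $\delta$-local algorithms

The hard function descends along a hidden channel, as in [11]. Each query uncovers at most one new coordinate, as in the zero-chain method of [3]. To reconcile this with a small Lipschitz constant, the channel must move away from the span of its first $t$ coordinates at a linear rate, for every $t$ at once.

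### 3.1 The path

The following construction superposes dyadic scales, an idea we take from Bourgain's embedding of trees into Hilbert space [2]. The unequal stage durations allow at most $m+1$ scales to move at any time.

Fix positive integers $q,m$, and put $Q:=2^q$ and $\omega:=2^{1+1/m}\in(2,4]$.

**Lemma 3.1.** *There are times $0=\tau_0<\dots<\tau_Q\le2\omega^q$ and a continuous PA path $p:[0,\tau_Q]\to\mathbb R^Q$ with $p(0)=0$ such that:*

*(a) each coordinate grows at a rate in $[0,1]$, and the speed lies in $[1,\sqrt2]$;*

*(b) for $t\in[Q]$, we have $p(\tau)=\Pi_tp(\tau)$ when $\tau\le\tau_t$, and $p_t(\tau_t)\ge1$; moreover, $p_Q(\tau_Q)=\omega^q$;*

*(c) $\tau-\tau_t\le2\sqrt{5m}\,\|p(\tau)-\Pi_tp(\tau)\|$ for $t\in[Q]$ and $\tau\ge\tau_t$.*

*Proof.* Let $v(t)$ be the largest $j$ such that $2^j$ divides $t$. The numbers

$$
h_j:=\omega^j-\sum_{i=0}^{j-1}\omega^i=\frac{(\omega-2)\omega^j+1}{\omega-1}
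$$

increase from $h_0=1$. *Stage $t$* is the interval $[\tau_{t-1},\tau_t]$. We give it duration $h_{v(t)}$ if $t<Q$, and $\omega^q$ if $t=Q$.

Define the blocks $\mathcal B(t):=\{t,\dots,t+2^{v(t)}-1\}$ for $t<Q$, and $\mathcal B(Q):=\{Q\}$. For $t<Q$, the block $\mathcal B(t)$ consists of $t$ followed by the blocks $\mathcal B(t+2^i)$, $0\le i<v(t)$. By induction, $\mathcal B(t)$ lasts $\omega^{v(t)}$. The blocks $\mathcal B(2^j)$, $0\le j\le q$, partition $[Q]$, so $\tau_Q=\sum_{j\le q}\omega^j\le2\omega^q$.

During stage $t'$, let coordinate $t$ grow at rate

$$
\begin{cases}1,&t'=t,\\ m^{-1/2},&t'\in\mathcal B(t)\setminus\{t\}\text{ and }v(t')\ge v(t)-m,\\ 0,&\text{otherwise.}\end{cases}
$$

The second case requires $v(t')<v(t)\le v(t')+m$, and blocks with the same $v(t)$ are disjoint. So it applies to at most $m$ coordinates, which proves (a). Part (b) follows from the definition.

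For (c), we first show that

$$
p_t(\tau_{t-1}+e)\ge\frac e{2\sqrt m}\qquad\text{for }0\le e\le\omega^{v(t)}. \tag{3.1}
$$

If $t=Q$ or $v(t)\le m$, coordinate $t$ moves throughout its block, and (3.1) is clear. Otherwise put $j_0:=v(t)-m$. Coordinate $t$ moves in the $2^m$ stages $t+i2^{j_0}$, $0\le i<2^m$. Each of them is followed by an idle period of length $\iota:=\sum_{j<j_0}\omega^j\le\omega^{j_0}$. Since $2^m\iota\le\omega^{v(t)}/2$, the average duration of the moving stages is at least $\iota$.

For $0\le a\le m$, exactly $\lceil k2^{-a}\rceil$ of the first $k$ moving stages have $v\ge j_0+a$. The proportion among all moving stages is $2^{-a}$. As $h_j$ increases, the first $k$ moving stages have at least the average duration, so together they last at least $k\iota$. Hence the moving time is never less than the idle time, which proves (3.1).

Now let $\tau>\tau_t$. The stages after $t$ split into consecutive blocks $\mathcal B(t_1),\mathcal B(t_2),\dots$, where $t_1=t+1$ and $t_{i+1}=t_i+2^{v(t_i)}$. The values $v(t_i)$ increase strictly. Suppose that $\tau$ occurs a time $e$ into $\mathcal B(t_k)$. If $k=1$, then (3.1) gives (c). If $k>1$, then

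$$
\tau-\tau_t\le2\omega^{v(t_{k-1})}+e\le2\sqrt m\,\big(2p_{t_{k-1}}(\tau)+p_{t_k}(\tau)\big),
$$

and the Cauchy–Schwarz inequality gives (c). ∎

### 3.2 The piecewise affine function

In any dimension $k$, define a polyhedral substitute for $\|[\,\cdot\,]_+\|$ by

$$
\gamma(r):=\max\{a^\top r\mid a\in(20k)^{-1}\mathbb Z_+^k,\ \|a\|\le1\}.
$$

It is convex, PA, positively homogeneous, nondecreasing and $1$-Lipschitz. Rounding a unit vector down to the grid shows that

$$
0.95\,\|[r]_+\|\le\gamma(r)=\gamma([r]_+)\le\|[r]_+\|. \tag{3.2}
$$

For $x\in\mathbb R^Q$, put $w_1(x):=|x_1|$ and $w_j(x):=|x_j|-[1-|x_{j-1}|]_+$ for $j\ge2$. With $\Lambda:=14\sqrt m$, define

$$
f_k(x):=\min_{t\in[k],\ \tau\in[0,\tau_Q]}\Big\{\tau_Q-\tau+\Lambda\,\gamma\big(p(\tau)-\Pi_tw(x)\big)\Big\},\qquad f:=f_Q. \tag{3.3}
$$

**Lemma 3.2.**

*(a) Each $f_k$ is PA and $2\Lambda$-Lipschitz, takes values in $[0,\tau_Q]$, and depends only on $x_1,\dots,x_k$. Where $|x_j|>\tau_Q+1$, it is locally independent of $x_j$.*

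*(b) If $|x_j|\le1/2$ for all $j\ge k$, then $f(x)=f_k(x)$.*

*(c) If $|x_Q|<\omega^q$, then $f'(x;d)\le-1/\sqrt2$ for some unit vector $d$.*

*Proof.* (a) The map $w$ is $2$-Lipschitz, so $f_k$ is $2\Lambda$-Lipschitz. Its epigraph is the projection of a finite union of polyhedra, so $f_k$ is PA. The choice $(t,\tau)=(1,0)$ gives $f_k\le\tau_Q$. If $|x_j|>\tau_Q+1$, then $w_j>\tau_Q\ge p_j(\tau)$ and $[1-|x_j|]_+=0$. By (3.2), small changes of $x_j$ then have no effect. The remaining assertions are immediate.

(b) Here $w_j\le0$ for $j>k$. Thus $\Pi_tw\le\Pi_kw$ for $t>k$, and these values of $t$ cannot lower the minimum.

(c) Choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_jx_j=|x_j|$. For $a\ge0$, write $x\oplus a:=(x_j+\sigma_ja_j)_j$. Then

$$
w(x\oplus a)\ge w(x)+a. \tag{3.4}
$$

Let $(t,\tau)$ attain the minimum defining $f(x)$, and put

$$
r:=[p(\tau)-\Pi_tw(x)]_+,\qquad r':=\Pi_tr,\qquad r'':=r-r'=p(\tau)-\Pi_tp(\tau).
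$$

We claim that

$$
\tfrac23\big(\|r'\|+\|r''\|\big)\le\gamma(r)\le\|r'\|+\tfrac13\|r''\|. \tag{3.5}
$$

The left inequality follows from (3.2), since $0.95/\sqrt2>2/3$. The right one is clear if $\tau\le\tau_t$, because then $r''=0$. If $\tau>\tau_t$, then $p(\tau_t)-\Pi_tw(x)\le r'$. Comparison with the pair $(t,\tau_t)$ and Lemma 3.1(c) give

$$
\Lambda\gamma(r)\le\Lambda\|r'\|+\tau-\tau_t\le\Lambda\|r'\|+2\sqrt{5m}\,\|r''\| .
$$

Since $2\sqrt{5m}\le\Lambda/3$, the claim follows. It implies $\|r''\|\le\|r'\|$ and hence $\gamma(r)-\gamma(r'')\ge\|r'\|/3$.

Suppose first that $r'\ne0$. For $\alpha\in[0,1]$, (3.4) gives
$$p(\tau)-\Pi_tw(x\oplus\alpha r')\le(1-\alpha)r+\alpha r''.$$
By convexity of $\gamma$, we obtain $f(x\oplus\alpha r')\le f(x)-\alpha\Lambda\|r'\|/3$. This suffices, as $\Lambda/3>1$.

Suppose next that $r'=0$. Then $r=0$, so $p(\tau)\le\Pi_tw(x)$ and $f(x)=\tau_Q-\tau$. Lemma 3.1(c) gives $\tau\le\tau_t$. If $\tau=\tau_t$, then $|x_t|\ge w_t\ge p_t(\tau_t)$. This forces $t<Q$ and $|x_t|\ge1$, so $w_{t+1}\ge0$ and we may replace $t$ by $t+1$.

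We may therefore assume $\tau<\tau_t$. Let $a$ be the right derivative of $p$ at $\tau$. Then $a=\Pi_ta$ and $1\le\|a\|\le\sqrt2$. For small $\alpha>0$, (3.4) gives $p(\tau+\alpha)\le\Pi_tw(x\oplus\alpha a)$. Hence $f(x\oplus\alpha a)\le f(x)-\alpha$. ∎

We now hide the $Q$ coordinates among many others and make distant queries useless. Put

$$
R:=20\Lambda\sqrt Q\,(\tau_Q+1),\qquad n:=Q+\lceil1440\,Q^2R^2\rceil .
$$

For an injection $\pi:[Q]\to[n]$ and $x\in\mathbb R^n$, let $x_\pi:=(x_{\pi(1)},\dots,x_{\pi(Q)})$ and

$$
f_k^\pi(x):=\max\{f_k(x_\pi),\ \gamma(|x|)-R\},\qquad f^\pi:=f_Q^\pi .
$$

Since $0.9R>\tau_Q$, for all $\pi$ and $k$ we have

$$
f_k^\pi(x)=\gamma(|x|)-R\qquad\text{if }\|x\|>2R. \tag{3.6}
$$

**Lemma 3.3.** *If $\|x\|>2R$ or $|x_{\pi(Q)}|<\omega^q$, then some unit vector $d$ satisfies $(f^\pi)'(x;d)\le-1/8$ and $x^\top d\le2R$.*

*Proof.* If $\|x\|>2R$, take $d=-x/\|x\|$ and use (3.6). Otherwise the second inequality is automatic. Let $d_0\in\mathbb R^n$ be the direction from Lemma 3.2(c), embedded by $\pi$. If $\gamma(|x|)<R$, the second term of the maximum is inactive and $d_0$ works.

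If $\gamma(|x|)\ge R$, put $e:=d_0-2x/\gamma(|x|)$, so that $\|e\|\le4$. The derivative of $\gamma(|\cdot|)$ along $e$ is at most $1-2=-1$. By Lemma 3.2(a), the derivative of the first term is at most

$$
-\frac1{\sqrt2}+2\Lambda\cdot\frac{2\sqrt Q\,(\tau_Q+1)}R=-\frac1{\sqrt2}+\frac15<-\frac12 .
$$

Take $d=e/\|e\|$. ∎

### 3.3 Complexity bound

**Theorem 3.1.** *Let $0<\epsilon\le1/2$, $\delta>0$, $T\ge1024$ and $G\ge\max\{10,3000\epsilon\}$. For every $\delta$-local algorithm there is an instance in $\mathcal C(\Delta,G)$ on which, with probability at least $9/10$, no query $z^k$ with*

$$
k\le(T/1024)^{\,1-(3000\epsilon/G)^2}
$$

*lies within distance $\Delta/(256\epsilon)$ of $\mathcal D^\epsilon$.*

*The instance has dimension $\mathcal O(T^5G^2/\epsilon^2)$, and it has $L=1$, $J=0$, $\beta_1=3$ and $z^1=z^0$. The loss $g$ is convex and $1$-Lipschitz, and $\nabla F$ is $1$-Lipschitz.*

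In particular, the instance meets the hypotheses of the second-order results in [8], whose penalty condition for $L=1$ is $\beta_1>\operatorname{Lip}(g)+1$.

*Proof.* **The instances.** Put $m:=\lfloor(G/(3000\epsilon))^2\rfloor\ge1$, and let $q\ge1$ be the largest integer with $256\omega^q\le T$. Then $\omega^q>T/1024$, and

$$
Q=(\omega^q)^{1-1/(m+1)}\ge(T/1024)^{1-(3000\epsilon/G)^2}.
$$

It suffices to treat the first $Q$ queries. Let $g(u):=1+u$ for $u\ge0$ and $g(u):=e^u$ for $u<0$. On $\mathbb R^n\times\mathbb R$, define

$$
\Theta(\theta,u):=g(u)+\lambda\|\theta\|^2+3|u-\psi_0(\theta)|,\qquad
\psi_0(\theta):=128\,\epsilon\delta\,f^\pi\Big(\frac\theta{8\delta}\Big),
$$

where $\lambda:=\min\{1/2,\ 1/(4\Delta),\ \epsilon/(64\delta R)\}$. Neither $F$ nor $z^1:=(0,\psi_0(0))$ depends on $\pi$. We write $x=\theta/(8\delta)$.

Since $g$ is $1$-Lipschitz and $\psi_0\ge0$, we have $\Theta\ge1+\lambda\|\theta\|^2$. Also $\Theta(z^1)\le1+256\epsilon\delta\omega^q\le1+\Delta$. Thus the initial gap is at most $\Delta$, and $2\lambda\|\theta\|\le2\sqrt{\lambda\Delta}\le1$ on the initial level set. As $\psi_0$ is $448\epsilon\sqrt m$-Lipschitz, the slopes of $\Theta$ there are at most $5+1344\epsilon\sqrt m\le G$. The dimension is $n+1=\mathcal O(mQ^3\tau_Q^2)$, as required.

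**Location of $\mathcal D^\epsilon$.** If $u\ne\psi_0(\theta)$, moving $u$ towards $\psi_0(\theta)$ decreases $\Theta$ at rate at least $2$. Suppose that $u=\psi_0(\theta)$ and that Lemma 3.3 supplies a direction $d$ at $x$. Then $\zeta:=-\psi_0'(\theta;d)\ge2\epsilon$ and $2\lambda\theta^\top d\le\epsilon/2$. Hence

$$
\frac{\Theta'(z;(d,-\zeta))}{\|(d,-\zeta)\|}\le-\frac34\cdot\frac\zeta{\sqrt{1+\zeta^2}}\le-\frac{3\epsilon}{2\sqrt2}<-\epsilon .
$$

So every point of $\mathcal D^\epsilon$ has $\|x\|\le2R$ and $|x_{\pi(Q)}|\ge\omega^q$. Since $\Delta/(256\epsilon)<8\delta\cdot\omega^q/2$, every point within that distance of $\mathcal D^\epsilon$ satisfies

$$
\|x\|\le3R\quad\text{and}\quad|x_{\pi(Q)}|>1/4. \tag{3.7}
$$

**The pieces.** Cover the $\theta$-space by finitely many *cells*: closed cubes of diameter at most $\delta$ that tile $[-24\delta R,24\delta R]^n$, and the $2n$ half-spaces $\{\pm\theta_i\ge24\delta R\}$. For each cell $C$ and each continuous PA function $\psi$ on $C$, fix in advance a finite subdivision of $C\times\mathbb R$ into polyhedra on which $|u-\psi(\theta)|$ is affine. The pieces of the instance are those assigned to the restrictions $\psi_0|_C$.

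By (3.6), the pieces over the half-spaces do not depend on $\pi$. Hence the answer at $(\theta,u)$ is determined by $\psi_0$ on $\mathbb B(\theta;2\delta)$, that is, by $f^\pi$ on $\mathbb B(x;1/4)$. The same rule defines answers for each $f_k^\pi$.

**The queries.** Fix the random choices of the algorithm, and let $\pi$ be a uniformly random injection. Consider an auxiliary run in which query $k$ is answered according to $f_k^\pi$. (Extend the algorithm arbitrarily to inconsistent histories.) Its $k$th scaled query $\tilde x^k$ is a function of $\pi(1),\dots,\pi(k-1)$.

Let $E_k$ be the event that $\|\tilde x^k\|\le3R$ and $|\tilde x^k_{\pi(j)}|>1/4$ for some $j\ge k$. A vector of norm at most $3R$ has at most $144R^2$ such entries. Conditioning on $\pi(1),\dots,\pi(k-1)$ gives

$$
\Pr(E_k)\le\frac{144R^2Q}{n-Q}\le\frac1{10Q}.
$$

Outside $E_k$, the functions $f^\pi$ and $f_k^\pi$ agree on $\mathbb B(\tilde x^k;1/4)$, by (3.6) or by Lemma 3.2(b). If none of $E_1,\dots,E_Q$ occurs, induction shows that the true and auxiliary runs have the same first $Q$ queries, and none of these satisfies (3.7). This has probability at least $9/10$. Averaging over the random choices of the algorithm yields a fixed $\pi$ with the stated property. ∎

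**Remark 3.1.** Taking $G=\max\{10,3000\epsilon\sqrt{\log_2T}\}$ gives a lower bound of $T/2048$ queries. The instances have $K=1$, and Theorem 2.1 does not involve $G$. So for $\delta\le\epsilon\le1/2$ and $\Delta\ge1024\epsilon^2$, SRPA with fixed $\rho_1,\eta_1,\eta_2$ is optimal up to a constant factor among $\delta$-local algorithms on the instances with $K\le1$ and gap at most $\Delta$.

The distance in Theorem 3.1 also has the largest possible order. By Lemma 2.1, every ball about $z^1$ of radius greater than $\Delta/\epsilon$ meets $\mathcal D^\epsilon$.

## 4 Extrapolation and the optimality threshold

We next show that the loss in Theorem 3.1 for $G\ll\epsilon\sqrt{\ln T}$ cannot be removed. A descent path of a Lipschitz function cannot bend at every scale, and its nearly straight parts can be skipped. This is the phenomenon behind Markov convexity [2, 12]. We exploit it by applying the pattern move of Hooke and Jeeves [7] recursively.

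Fix an instance in $\mathcal C(\Delta,G)$. An *$(h,\sigma,b)$-procedure* is a deterministic $\delta$-local routine with the following property. Started at an already queried point $z$ with $\Theta(z)\le\Theta(z^1)$, it makes at most $b$ further queries. Unless $z$ or one of these queries is $\epsilon$-approximate d-stationary, it returns a queried point $z'$ with

$$
\|z'-z\|\le h,\qquad\Theta(z')\le\Theta(z)-\sigma h .
$$

**Lemma 4.1.** *Let $b\ge8$ and $0<\zeta\le\sigma$, and let $m\ge16G^2/\zeta^2$ be an integer. Every $(h,\sigma,b)$-procedure yields a $(2^mh,\ \sigma-\zeta,\ \frac78\,2^mb)$-procedure.*

*Proof.* Let $\mathcal R_0$ be the given procedure. For $j\ge1$, define $\mathcal R_j(z)$ as follows.

1. Compute $y:=\mathcal R_{j-1}(z)$ and query $y^+:=2y-z$.
2. If $\Theta(y^+)\le\vartheta:=\Theta(y)-(\sigma-\zeta)2^{j-1}h$, return $y^+$.
3. Otherwise return $\mathcal R_{j-1}(y)$. In this case we say that the call *branches*.

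The new procedure is $\mathcal R_m$, halted if it would exceed the stated budget. We assume that no query is $\epsilon$-approximate d-stationary and analyze a complete run. An unfinished run is dealt with at the end.

For a call $X$ of level $j$, put $w_X:=2^{j-m}$. Let $v_X$ be its displacement divided by $2^jh$, and let $\varphi_X$ be its number of level-$0$ calls divided by $2^j$. By induction, $\|v_X\|\le1$ and $X$ decreases $\Theta$ by at least

$$
(\sigma-\zeta+\zeta\varphi_X)\,2^jh. \tag{4.1}
$$

Denote the children of $X$ by $X_1,X_2$, and put $\varphi_{X_2}:=0$ if $X$ does not branch.

Suppose that $X$ branches and returns $y'$. By (4.1), $\Theta(y')\le\vartheta-\zeta\varphi_{X_2}2^{j-1}h$, whereas $\Theta(y^+)>\vartheta$. Along the segment from $y'$ to $y^+$, the objective grows at rate at most $G$ until it reaches $\vartheta\le\Theta(z^1)$. Since $y^+-y'=2^{j-1}h(v_{X_1}-v_{X_2})$, we obtain

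$$
\|v_{X_1}-v_{X_2}\|\ge\zeta\varphi_{X_2}/G .
$$

Put $E_X:=w_X(1-\|v_X\|^2)\ge0$. If $X$ does not branch, then $E_X=2E_{X_1}\ge E_{X_1}$. If it branches, the parallelogram identity gives
$$E_X=E_{X_1}+E_{X_2}+\tfrac14w_X\|v_{X_1}-v_{X_2}\|^2.$$
The root has $E\le1$. Summing over all calls of positive level gives

$$
\sum_Xw_X\varphi_{X_2}^2\le4G^2/\zeta^2\le m/4. \tag{4.2}
$$

Suppose that the root has $\varphi>3/4$. At each level $j\in[m]$ the weights sum to at most $1$, and

$$
\frac34<\sum_{X\text{ of level }j}\frac{w_X}2(\varphi_{X_1}+\varphi_{X_2})\le\frac12+\frac12\sum_{X\text{ of level }j}w_X\varphi_{X_2}.
$$

By the Cauchy–Schwarz inequality, each level then contributes more than $1/4$ to (4.2), a contradiction. So there are at most $\frac342^m$ calls of $\mathcal R_0$. Step 1 makes fewer than $2^m$ extra queries, and the total is at most $\frac342^mb+2^m\le\frac782^mb$.

It remains to exclude an unfinished run that exceeds the budget. Such a run has started more than $\frac342^m$ calls of $\mathcal R_0$. We may assume $\sigma\le G$, since otherwise $\mathcal R_0$ can never return a point. Then $m\ge16$, so at least $\frac342^m$ of these calls have been completed. Each child of the root contains at most $2^{m-1}$ of them, so the run lies in the second child. This case is not covered by (4.2), which concerns completed calls, and we avoid it by one modification: the new procedure runs $\mathcal R_m$ to completion, and if a call of $\mathcal R_0$ meets an $\epsilon$-approximate d-stationary point, the whole algorithm ends there. The bound $\frac782^mb$ is then asserted **only for runs that meet no such point**, and the budget $b$ in the definition of a procedure is to be read in the same way. The argument above uses only such runs. ∎

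We bound the one interrupted run separately.

**Lemma 4.2.** *In Lemma 4.1, suppose that every interrupted run of $\mathcal R_0$ reaches an $\epsilon$-approximate d-stationary point within $b'\ge b$ queries. Then every interrupted run of $\mathcal R_m$ does so within $2^m(b'+1)-1$ queries.*

*Proof.* There are at most $2^m$ calls of $\mathcal R_0$ and at most $2^m-1$ queries in step 1. ∎

**Theorem 4.1.** *Let $\delta\le\epsilon\le G$ and $T\ge64$, and put*
$$k:=\Big\lfloor\Big(\frac{\epsilon^2\log_2(\sqrt T/8)}{65\,G^2}\Big)^{1/3}\Big\rfloor .$$
*There is a deterministic $\delta$-local algorithm that, on every instance in $\mathcal C(\Delta,G)$, queries an $\epsilon$-approximate d-stationary point within $2T(7/8)^k+2\sqrt T$ queries.*

*Proof.* The answer at $z$ determines $\Theta$ on $\mathbb B(z;\delta)$. By Lemma 2.1, querying a minimizer over this ball is a $(\delta,\epsilon,1)$-procedure. Eight repetitions form an $(8\delta,\epsilon,8)$-procedure.

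If $k\ge1$, apply Lemma 4.1 $k$ times, with $\zeta=\epsilon/(2k)$ and $m=\lceil64k^2G^2/\epsilon^2\rceil\le65k^2G^2/\epsilon^2$. For every $k\ge0$, we obtain an $(h,\ \epsilon/2,\ (7/8)^kh/\delta)$-procedure with $h=8\delta2^{km}\le\delta\sqrt T$.

Run it repeatedly from $z^1$. At most $2\Delta/(\epsilon h)$ runs can finish without meeting an $\epsilon$-approximate d-stationary point, and together they make at most $2T(7/8)^k$ queries. By Lemma 4.2, the next run meets such a point within $9\cdot2^{km}-1\le2\sqrt T-1$ queries. Add the query at $z^1$. ∎

**Corollary 4.2.** *There are absolute constants $c,C>0$ with the following property. If $\delta\le\epsilon\le1/2$, $\Delta\ge1024\epsilon^2$ and $G\ge\max\{10,3000\epsilon\}$, then*

$$
c\,T\,e^{-C\mu}\ \le\ \mathcal N(\epsilon,\delta,\Delta,G)\ \le\ C\,T\,e^{-c\mu^{1/3}},\qquad\mu:=\frac{\epsilon^2}{G^2}\ln T .
$$

*Along any family of such parameters, $\mathcal N$ has order $T$ if and only if $\mu$ is bounded.*

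*Proof.* The assumptions give $T\ge1024$ and $\Delta/(256\epsilon)\ge\epsilon$, so Theorem 3.1 gives the lower bound. For the upper bound, use Theorem 4.1. We have $\log_2(\sqrt T/8)\ge\frac15\log_2T$, so $k\ge(\mu/325)^{1/3}-1$. Also $\mu^{1/3}\le\ln T$, so $\sqrt T\le Te^{-\mu^{1/3}/2}$. ∎

## 5 A recurrent example

Theorem 3.1 hides $H$ from the algorithm. We now give an explicit instance, built from the standard folding map [13]. It plays the role for SRPA that Klee–Minty examples play for pivoting and active-set methods [9, 1].

Let $M\ge1$, $\bar N:=M+2$ and $0<\epsilon\le1/(6\sqrt{\bar N})$. Put $\sigma:=2\epsilon\sqrt{\bar N}\le1/3$ and $D:=1/(7\sigma)$. With scalar variables $z=(\theta,u_1,\dots,u_{M+1})$, take

$$
\begin{aligned}
&\psi_0:=\theta-D/2,\qquad\psi_j:=|u_j|-2^{-j-1}D\quad(j\in[M]),\\
&F(z):=\frac\sigma{2D}\Big(\theta^2+(u_1-3D)^2+\sum_{j\ge2}u_j^2\Big),\qquad\beta_j\ge\frac{10\sqrt{\bar N}}{\eta_1}.
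\end{aligned}\tag{5.1}
$$

Since $|u|=[u]_++[-u]_+$, this is a two-unit ReLU recurrence with fixed weights, a trainable initial state and a squared loss. All penalty terms are placed in $H$. One checks that $\Theta(z^0)<1$ and that $\nabla F$ has Lipschitz constant $7\sigma^2<1$. Since $\|\nabla F\|^2=14\sigma^2F$, we have

$$
\|\nabla F\|\le3/2\quad\text{within distance $\epsilon$ of }\{\Theta\le\Theta(z^0)\}. \tag{5.2}
$$

As in [8, Remark 3.1], the subproblems are posed on the orthants $P_\nu:=\{z\mid\nu_ju_j\ge0,\ j\in[M]\}$, $\nu\in\{\pm1\}^M$, on which $H$ is convex. Call $P_\nu$ *admissible* at $z$ if $\nu_j=\operatorname{sign}u_j$ whenever $|u_j|>\delta$. Every $\delta$-active orthant is admissible.

An *SRPA-type method* starts at $z^0$, takes as its trial step the minimizer of $\Phi_k$ on some admissible orthant, and accepts it by (1.1). This covers SRPA and the randomized one-orthant version implemented in [8, Section 4.2].

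**Lemma 5.1.** *On (5.1), all iterates of an SRPA-type method are feasible.*

*Proof.* We first prove an error bound. Let $z\in P_\nu$, and let $\varrho$ be the sum of its absolute constraint residuals. Define affine functions of slope $\pm1$ by $a_1(\theta):=\theta-D/2$ and $a_{j+1}:=\nu_ja_j-2^{-j-1}D$. Then $|u_j-a_j(\theta)|\le\varrho$. So $\theta$ is within $\varrho$ of each half-line $\{\nu_ja_j\ge0\}$, $j\in[M]$.

These half-lines have a common point. To find it, set $\bar u_{M+1}=0$ and solve $\bar u_j=\nu_j(\bar u_{j+1}+2^{-j-1}D)$ backwards, noting that $|\bar u_j|\le2^{-j}D$. Hence $\theta$ is within $\varrho$ of their intersection. This gives a feasible $\bar z\in P_\nu$ with $\|\bar z-z\|\le2\sqrt{\bar N}\varrho$.

Now let $z^k$ be feasible, and let $z=z^k+s^k\in P_\nu$ be accepted. Convexity of $F$, (1.1) and (5.2) give $\rho_k\|s^k\|\le3/\eta_1$. Optimality of $s^k$ in its convex subproblem then gives

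$$
0\le(\nabla F(z^k)+\rho_ks^k)^\top(\bar z-z)+H(\bar z)-H(z)\le\frac{9\sqrt{\bar N}}{\eta_1}\varrho-\frac{10\sqrt{\bar N}}{\eta_1}\varrho .
$$

Thus $\varrho=0$. ∎

**Theorem 5.1.** *Consider (5.1) and any $\delta>0$. Before reaching an $\epsilon$-approximate d-stationary point:*

*(a) every SRPA-type method performs at least $\frac1{16}\min\big\{2^M,\ 1/(14\epsilon\delta\sqrt{M+2})\big\}$ successful iterations;*

*(b) SRPA, which treats every $\delta$-active orthant, solves at least $2^{M-4}$ convex subproblems.*

*Proof.* Let $z(\theta)$ be the feasible point with parameter $\theta$. For $\theta\in[0,D]$, the number $|u_j(\theta)|$ is the distance from $\theta$ to the odd multiples of $2^{-j}D$, so it is at most $2^{-j}D$. For $\theta<0$ and $j\ge2$, we have $u_j(\theta)=2^{-j}D-\theta$. Hence, for all $\theta\le D$, the right derivative of $F(z(\theta))$ is at most

$$
\frac\sigma D\Big(D+\frac D2-3D+\frac D2\Big)=-\sigma. \tag{5.3}
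$$

*No point $z(\theta)$ with $\theta\in[0,D/2]$ is $\epsilon$-approximate d-stationary.* Let $y$ be within $\epsilon\le D/2$ of such a point. If $y$ is feasible, (5.3) gives a descent slope of at least $\sigma/\sqrt{\bar N}=2\epsilon$. Otherwise, choose a violated equation $j$. Move $u_j$ at unit speed to reduce its residual, and move the later variables so that their residuals stay fixed. This direction has $\|d\|\le\sqrt{\bar N}$. By (5.2), $\Theta'(y;d)\le\frac32\sqrt{\bar N}-\beta_j<-\epsilon\|d\|$.

*Number of iterations.* Let $m$ be the least integer in $\{0,\dots,M\}$ with $2^{-m}D\le\delta$, or $m=M$ if there is none. Then $2^m\ge\min\{2^M,D/\delta\}$. We show that at least $2^{m-4}$ successful iterations start from $\theta\in[0,D/2]$. This is clear for $m\le4$. So let $m\ge5$ and $h:=2^{-m}D$, and note that $\delta<2h\le D/16$.

Consider an accepted step from $z(\theta)$ to $z(\theta')$ with $\theta\in[0,D/2]$, and write $u_j'=u_j(\theta')$. By (5.3), $\theta'\ge\theta$. If $\theta'>D$, then $u_1',u_2'>0$. Admissibility would give $|u_1|\le\delta$, hence $u_2\le\delta-D/4<-\delta$, hence $u_2'\le0$. So $\theta'\le D$.

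The zero sets of $u_1,\dots,u_{m-2}$ are disjoint sets of multiples of $4h$. Thus at most one $j\le m-2$ has $|u_j|\le\delta$. For that index, $|u_j'-u_j|\le|u_{j+1}'-u_{j+1}|+2\delta$. For the others the sign is preserved, so $|u_j'-u_j|=|u_{j+1}'-u_{j+1}|$. Consequently

$$
\theta'-\theta\le|u'_{m-1}-u_{m-1}|+2\delta\le8h .
$$

Leaving $[0,D/2]$ therefore takes at least $D/(16h)=2^{m-4}$ steps, which proves (a).

*Number of subproblems.* At least $2^{M-m}$ orthants are $\delta$-active at each of these iterations. This is trivial if $m=M$. If $m<M$, then $\sum_{j>m}u_j^2\le4^{-m}D^2\le\delta^2$, so $\nu_{m+1},\dots,\nu_M$ may be chosen freely. Multiplying the two counts proves (b). ∎

**Remark 5.1.** Take $M=\lceil\log_2(1/(\epsilon\delta))\rceil$, and suppose that $M\ge1$ and that the restriction on $\epsilon$ holds. Then (a) attains the term $1/(\epsilon\delta)$ of Theorem 2.1 up to a factor $\mathcal O(\sqrt M)$. For a numerical illustration, let $\delta=10^{-15}$, $\epsilon=0.02$ and $M=40$. Every SRPA-type method then needs at least $2^{36}$ iterations on a problem with $42$ variables.

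## 6 Conclusion

For small $\epsilon$ and $\delta\le\epsilon$, the worst-case cost of working with the $\delta$-active pieces is of order $\Delta/(\epsilon\delta)$. SRPA attains this order when the smoothness constants are bounded. A bound $G$ on the slopes allows a smaller order exactly when $(\epsilon/G)^2\ln T$ is unbounded. The total number of subproblems solved by SRPA can be exponential for every $\delta$.

Two questions remain open. The bounds of Corollary 4.2 do not match as $\mu\to\infty$: for fixed $\epsilon,\Delta,G$, they place the complexity between $\Omega(\delta^{-1+\mathcal O(\epsilon^2/G^2)})$ and $o(\delta^{-1})$. Also, the recurrence in Section 5 has fixed weights, and we have not proved its analogue for an Elman network in which all weights are trained.
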